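# Outlier Pursuit under Noise: A Sharp Threshold at 3/4

Claude

*Autonomous unpublished manuscript*

**Abstract.** Outlier Pursuit splits a data matrix into a low-rank part and a column-sparse part by convex optimization. Its performance is governed by $\kappa=\mu r\gamma/(1-\gamma)$, where $r$ is the rank, $\mu$ the incoherence and $\gamma$ the fraction of outliers. For $\kappa\le 9/1024$, Xu, Caramanis and Sanghavi showed that it amplifies noise by at most $O(\sqrt n)$. They asked for tight bounds on outlier identification under noise.

We show that identification has a phase transition at $\kappa=3/4$. Below this value, the factor $\sqrt n$ can be replaced by a constant, and sorting the columns of the sparse part identifies the outliers at the best separation that any algorithm can handle, up to a constant. Above it, we construct instances whose separation is polynomially larger, yet sorting fails for every value of the regularization parameter. Noiseless recovery continues up to $\kappa=1$, but near that value the Frobenius amplification reaches $n^{1/2-o(1)}$.

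## I. Introduction

Consider $n$ points, stored as the columns of
$$M=L_0+C_0+N.$$
The matrix $L_0$ has low rank, the few non-zero columns of $C_0$ are outliers, and $N$ is an arbitrary small perturbation. How far must the outliers be from the column space of $L_0$ before convex optimization can find them? And how much can the optimization magnify $N$?

Xu, Caramanis and Sanghavi [1] introduced Outlier Pursuit for this model. They proved exact recovery when $N=0$ and $\kappa\le9/121$, and an error bound of $10\sqrt n\,\varepsilon$ when $\|N\|_F\le\varepsilon$ and $\kappa\le9/1024$. In their experiments with noise, they run the noiseless program and threshold the column norms of its sparse part. This procedure works well, and their paper closes by asking for tight identification bounds.

*Our results:* The right scale for the distance of the outliers is
$$\eta=\|N\|_{\infty,2}+\sqrt{\frac{\mu r}{(1-\gamma)n}}\;\|N\|.$$
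No algorithm can always identify outliers at distance $\eta$. For $\kappa<3/4$, the procedure of [1] succeeds at distance $O(\eta)$, and its Frobenius error is $O(\|N\|_F)$.

Our main construction shows that $3/4$ cannot be improved. For every $\kappa\in(3/4,1)$, the procedure can fail at distance $r^{\Omega(1)}\eta$, even if its parameter is chosen with hindsight. The same construction shows that the exponent in the $\sqrt n$ bound is sharp as $\kappa\to1$.

### Related Work

McCoy and Tropp [2] studied the same program independently and related its optimality conditions to leverage scores. Later noiseless analyses treat outliers with additional structure [3] and missing entries [4].

The closest result for arbitrary noise is due to Cherapanamjeri, Jain and Netrapalli [5]. For $\kappa\le1/128$, their non-convex algorithm finds a subspace with error about $60\sqrt r\,\|N\|_F$. Theorem 1 removes the factor $\sqrt r$ and allows more outliers, although their algorithm is faster. Agarwal, Negahban and Wainwright [6] assume a spikiness bound in place of incoherence. Their error contains a term that does not vanish with the noise.

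For entrywise corruptions, the dimension factor in [7] was removed under random noise in [8]. For matrix completion under adversarial noise, Krahmer and Stöger [9] exhibit distant feasible points that the program prefers to the truth. Our lower bounds concern the minimizers themselves.

The number $3/4$ comes from a known fact: deleting one block of a $2\times2$ block matrix increases its norm by a factor of at most $2/\sqrt3$ [10], [11]. Our Frobenius bound also borrows the splitting argument of the Marcinkiewicz interpolation theorem.

## II. Problem Setup

The matrices are $p\times n$. The outlier set $\mathcal I_0$ has at most $k=\gamma n$ elements. The matrix $C_0$ vanishes outside these columns and $L_0$ vanishes on them. The column space of $L_0$ is $\mathcal U_0$, of dimension $r$.

### A. Incoherence, separation and error

The *leverage* of column $j$ of a matrix is the $j$th diagonal entry of the orthogonal projector onto its row space. The incoherence condition of [1] says that all leverages of $L_0$ are at most
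$$\alpha=\frac{\mu r}{(1-\gamma)n}.$$
Thus $\kappa=k\alpha$ and $\eta=\|N\|_{\infty,2}+\sqrt\alpha\,\|N\|$. The *separation* is
$$s=\min_{i\in\mathcal I_0}\operatorname{dist}(M_i,\mathcal U_0).$$

Following [1], a pair $(\tilde L,\tilde C)$ is *correct* if $\tilde L+\tilde C=L_0+C_0$, the columns of $\tilde L$ lie in $\mathcal U_0$, and $\tilde C$ is supported on $\mathcal I_0$. We set
$$\operatorname{err}(L,C)=\min_{(\tilde L,\tilde C)\text{ correct}}\max\{\|L-\tilde L\|_F,\ \|C-\tilde C\|_F\}.$$

**Other Notation and Preliminaries:** $A_j$ is column $j$ of $A$, and $|A_j|$ is its Euclidean norm. The sum and the maximum of these norms are $\|A\|_{1,2}$ and $\|A\|_{\infty,2}$. The spectral and nuclear norms are $\|A\|$ and $\|A\|_*$. The inlier and outlier submatrices are $A_{\rm in}$ and $A_{\rm out}$. We use three elementary facts.

- If the rows of $X$ lie in the row space of a matrix with leverages at most $\alpha$, then $\|X\|_{\infty,2}\le\sqrt\alpha\,\|X\|$.
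- Appending columns does not increase existing leverages, and each of $b$ identical columns has leverage at most $1/b$.
- If $RR^\top=I$ and $A$ has row-space projector $P$, then $AR$ has row-space projector $R^\top PR$.

## III. Main Results and Consequences

### A. Algorithm

For $\lambda>0$ and $\varepsilon\ge0$, the program is
$$\text{minimize }\ \|L\|_*+\lambda\|C\|_{1,2}\qquad\text{subject to }\ \|M-L-C\|_F\le\varepsilon. \tag{1}$$
It is Outlier Pursuit when $\varepsilon=0$ and Noisy Outlier Pursuit otherwise. The identification procedure of [1] takes $\varepsilon=0$. It succeeds if $|C_j|<|C_i|$ for every inlier $j$ and every outlier $i$.

Outside the range $\alpha\le\lambda^2\le1/k$, the program can fail even without noise [1, Appendix]. We write
$$\rho=\frac{\sqrt\alpha}{\lambda},\qquad \beta=\lambda^2k,\qquad \delta=1-\frac{2\rho}{\sqrt3}.$$

### B. Performance

**Theorem 1 (Below 3/4).** *Suppose $\frac43\alpha<\lambda^2<\frac1k$; such a $\lambda$ exists exactly when $\kappa<3/4$. For all $N$ and all $\varepsilon\ge0$, every solution of (1) satisfies:*

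*(a)* $\displaystyle \operatorname{err}(L,C)\le\frac{9\|N\|_F/\delta+2\varepsilon}{\sqrt{1-\beta}}$;

*(b)* $|C_j|\le\eta/\delta$ *for every inlier $j$;*

*(c) if $\varepsilon=0$, then* $\displaystyle |C_i|\ge s-\frac{1/\rho+1/\delta}{\sqrt{1-\beta}}\,\eta$ *for every outlier $i$.*

With a suitable $\lambda$, identification therefore succeeds when $s>K\eta$, where $K$ depends only on $\kappa$. For example, if $\kappa\le1/4$, then $\lambda^2=3\alpha$ and $K=13$ work.

Under the hypotheses of [1, Theorem 2], the $\lambda$ chosen there has $\rho\le7/16$ and $\beta\le9/196$. Part (a) then replaces $10\sqrt n\,\varepsilon$ by $21\varepsilon$. To compare with [5], let $U$ hold the top $r$ left singular vectors of $L$. Since $\tilde L$ has rank $r$,
$$\|(I-UU^\top)L_0\|_F\le\|(I-UU^\top)\tilde L\|_F\le2\|L-\tilde L\|_F .$$

**Theorem 2 (Above 3/4).** *For every $\kappa\in(3/4,1)$ there are $c,\omega>0$ and $k_0$ with the following property. For each $k\ge k_0$, there are instances with $k$ outliers, $\alpha=\kappa/k$, arbitrarily large $r$, $n\le kr/c$ and*
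$$s\ge c\,r^{\omega}\eta>0,$$
*on which, for every $\lambda>0$, every solution of (1) with $\varepsilon=0$ satisfies*
$$\max_{j\notin\mathcal I_0}|C_j|\ \ge\ \max_{i\in\mathcal I_0}|C_i|.$$
*Any $\omega<1/2$ is attained when $\kappa$ is close enough to $1$.*

On these instances, no threshold flags an outlier without also flagging an inlier. The condition $n\le kr/c$ means that $\mu$ stays bounded.

**Theorem 3 (Near 1).**

*(a) If $\alpha<\lambda^2<1/k$, every solution of (1) satisfies*
$$\operatorname{err}(L,C)\le\frac{4\sqrt n\,\|N\|_F/(1-\rho)+2\varepsilon}{\sqrt{1-\beta}}.$$

*(b) For every $\zeta\in(0,1/2)$ there are $\kappa<1$ and $k_0$ with the following property. Let $k\ge k_0$, $\alpha=\kappa/k$, $\alpha\le\lambda^2\le1/k$ and $\Lambda\ge1$. There are instances with $k$ outliers, arbitrarily large $r$ and $n\le kr/c$ on which, for every $\varepsilon\in[0,\Lambda\|N\|_F]$, every solution of (1) satisfies*
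$$\operatorname{err}(L,C)\ge c\,r^{1/2-\zeta}\|N\|_F>0.$$
*Here $c>0$ depends only on $\zeta$ and $\Lambda$.*

For fixed $k$, the amplification in (b) is $\Omega(n^{1/2-\zeta})$. Part (a) with $N=0$ and $\varepsilon=0$ gives exact recovery, so the failure in Theorem 2 is caused by the noise.

The last theorem shows that $\eta$ is the right scale for all $\kappa<1$.

**Theorem 4 (Optimal Separation).** *Consider noise with $\|N\|_{\infty,2}\le\sigma$ and $\|N\|\le\nu$, where $0<\sigma\le\nu\le\sigma\sqrt{n-1}$. Put $\bar\eta=\sigma+\sqrt\alpha\,\nu$.*

*(a) If $k\ge1$, $p>r$ and $n>r\lceil1/\alpha\rceil$, no algorithm determines $\mathcal I_0$ on all instances with $s\ge\bar\eta$.*

*(b) Let $\alpha<\lambda^2<1/k$ and $\tau=2\bar\eta/(\lambda-\sqrt\alpha)$. There is $K=K(\rho,\beta)$ such that, if $s>K\bar\eta$, then $C$ has column support exactly $\mathcal I_0$ in every minimizer of*
$$\|L\|_*+\lambda\|C\|_{1,2}+\tfrac1{2\tau}\|M-L-C\|_F^2 .$$

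Thus $3/4$ is the exact limit of the procedure of [1], which does not use the noise level. A penalty tuned to $\bar\eta$ goes beyond it. Theorem 4 is proved in the Appendix.

## IV. Proof of Theorem 1

The analysis in [1] constructs a dual certificate for the noiseless problem. We work with the certificate of the noisy solution itself.

### Roadmap of the Proof

1. We write optimality as a Sylvester equation whose diagonal coefficient records the column norms of $C$.
2. We reduce all the error bounds to bounds on $C_{\rm in}$.
3. We truncate the diagonal coefficient, at a cost of $2/\sqrt3$, and apply incoherence.

### A. Optimality Conditions

Let $\mathcal Q_\lambda=\{Q:\|Q\|\le1,\ \|Q\|_{\infty,2}\le\lambda\}$. A matrix $Q\in\mathcal Q_\lambda$ *certifies* $(L,C)$ if $\langle Q,L\rangle=\|L\|_*$ and $\langle Q,C\rangle=\lambda\|C\|_{1,2}$. The *residual* is $Z=M-L-C$.

**Lemma 1.**

1. *Every solution of (1) has a certificate $Q$. Unless $L=C=0$, it can be chosen so that $Z=\tau Q$ with $\tau\ge0$.*
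2. *If $Q$ certifies $(L,C)$, then $L=SQ$ and $C=QT$, where $S=(LL^\top)^{1/2}$, $T=\operatorname{diag}(t_j)$ and $t_j=|C_j|/\lambda$. Moreover, $|Q_j|=\lambda$ whenever $t_j>0$.*
3. *If $\varepsilon=0$, every maximizer of $\langle Q,M\rangle$ over $\mathcal Q_\lambda$ certifies every solution. For any $\varepsilon$, suppose $Q$ certifies a pair with residual $\tau Q$, where $\tau\|Q\|_F=\varepsilon$. Then every solution is certified by $Q$ and has residual $\tau Q$.*

*Proof.* Item 1 is the Lagrange multiplier rule. For $\varepsilon=0$ take $\tau=0$. For $\varepsilon>0$, the rule gives a certificate that is a non-negative multiple of $Z$, and $Q=0$ forces $L=C=0$.

For item 2, let $L=U\Sigma V^\top$ be a compact SVD. As a subgradient of the nuclear norm, $Q$ satisfies $U^\top Q=V^\top$, so $SQ=L$. The claims about $C$ are the equality case of Cauchy–Schwarz.

For item 3, every feasible pair satisfies
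$$\|L\|_*+\lambda\|C\|_{1,2}\ge\langle Q,M\rangle-\langle Q,Z\rangle\ge\langle Q,M\rangle-\varepsilon\|Q\|_F .$$
In both cases the right side is attained, by item 1 in the first case. So every solution gives equality throughout. ∎

**Lemma 2.** *Let $\beta<1$, let $Q$ certify $(L,C)$, and put $\Delta=(L-L_0)_{\rm in}=(N-Z-C)_{\rm in}$. Then*
$$\operatorname{dist}(L_i,\mathcal U_0)\le\frac{\lambda\|\Delta\|}{\sqrt{1-\beta}}\ \ \text{for all }i,\qquad \operatorname{err}(L,C)\le\frac{\|C_{\rm in}\|_F+2\|N\|_F+2\|Z\|_F}{\sqrt{1-\beta}}.$$

*Proof.* Let $\Pi$ project onto $\mathcal U_0^\perp$, and let $\|\cdot\|_\circ$ be the spectral or the Frobenius norm. Since $S^2=LL^\top$, we have $\|\Pi S\|_\circ=\|\Pi L\|_\circ$. Also $\|Q_{\rm out}\|^2\le\beta$. Hence
$$\|\Pi L\|_\circ^2\le\|\Pi\Delta\|_\circ^2+\|\Pi SQ_{\rm out}\|_\circ^2\le\|\Delta\|_\circ^2+\beta\|\Pi L\|_\circ^2 .$$
The first claim follows from $|\Pi L_i|\le\lambda\|\Pi S\|$.

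Let $\tilde L$ equal $L_0$ on the inliers and $(I-\Pi)L$ on the outliers, and set $\tilde C=L_0+C_0-\tilde L$. This pair is correct, and
$$\|L-\tilde L\|_F^2=\|\Delta\|_F^2+\|\Pi L_{\rm out}\|_F^2\le\|\Delta\|_F^2/(1-\beta).$$
The second claim follows because $C-\tilde C=N-Z-(L-\tilde L)$. ∎

### B. Two Matrix Inequalities

The first inequality is the known bound mentioned in the introduction. We include a proof for completeness.

**Lemma 3.** *If $0\preceq F\preceq I$ and $0\preceq G\preceq I$, then $\|Q-FQG\|\le\frac2{\sqrt3}\|Q\|$.*

*Proof.* By convexity in each of $F$ and $G$, we may assume that both are projectors. Comparing the four blocks gives
$$Q-FQG=\tfrac2{\sqrt3}\operatorname{Re}\big(e^{-\mathrm i\pi/6}\,e^{\mathrm i\pi F/3}\,Q\,e^{\mathrm i\pi G/3}\big).$$
The exponentials are unitary, and taking entrywise real parts does not increase the norm. ∎

**Lemma 4.** *Let $A\succeq0$, and suppose that $AX+W$ has leverages at most $\alpha$. Then there is $Y$ with*
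$$\|Y\|\le\|X\|,\qquad\|Y\|_F\le\|X\|_F,\qquad\|Y\|_{\infty,2}\le\sqrt\alpha\,\|X\|,\qquad\langle X-Y,W\rangle\le0 .$$

*Proof.* Put $\Gamma=AX+W$. Write $X=EV$ with $E=(XX^\top)^{1/2}$ and $\|V\|\le1$. Let $E\Gamma=U_1\Sigma_1V_1^\top$ be a compact SVD, and set $Y=EU_1V_1^\top$.

The rows of $U_1V_1^\top$ lie in the row space of $\Gamma$, which gives the column bound. The relation $YY^\top\preceq XX^\top$ gives the other two norm bounds. By Cauchy–Schwarz it also gives $\langle Y,AX\rangle\le\langle X,AX\rangle$. Finally,
$$\langle X,\Gamma\rangle=\langle V,E\Gamma\rangle\le\|E\Gamma\|_*=\langle Y,\Gamma\rangle .$$
Therefore $\langle X-Y,W\rangle=\langle X-Y,\Gamma\rangle-\langle X-Y,AX\rangle\le0$. ∎

### C. Bounding the Sparse Part on the Inliers

The bounds on $C_{\rm in}$ are trivial if it vanishes, so assume it does not. In this subsection $L_0,N,Q,T$ are restricted to the inlier columns. Lemma 1 gives the Sylvester equation
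$$L_0+N=(S+\tau I)Q+QT. \tag{2}$$
For $\theta>0$, define
$$A=S+(\tau+\theta)I,\qquad Q^\theta=Q-\theta A^{-1}Q\,(I-T/\theta)_+,\qquad T_\theta=(T-\theta I)_+ .$$
Then (2) becomes
$$L_0+N=AQ^\theta+QT_\theta. \tag{3}$$
By Lemma 3, $\|Q^\theta\|\le2/\sqrt3$. The columns of $Q^\theta$ have norm at most $\lambda$, and $Q^\theta_j=Q_j$ when $t_j\ge\theta$.

**Step 1: parts (b) and (c).** Take $\theta=\max_jt_j$, so that $T_\theta=0$. The matrix $Q^\theta-A^{-1}N=A^{-1}L_0$ has the row space of $L_0$. Applying incoherence to a column with $t_j=\theta$ gives
$$\lambda-\frac{\|N\|_{\infty,2}}\theta\le\sqrt\alpha\Big(\frac2{\sqrt3}+\frac{\|N\|}\theta\Big).$$
Hence $\lambda\theta\le\eta/\delta$, which is (b).

If $\varepsilon=0$, then $\lambda\|\Delta\|\le\lambda\|N\|+\lambda\theta\le\eta/\rho+\eta/\delta$. For an outlier, $|C_i|\ge s-\operatorname{dist}(L_i,\mathcal U_0)$. So Lemma 2 gives (c).

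**Step 2: a bound at every level.** Fix $\theta>0$ and put $\xi=\delta/4$. Shorten to $\xi\lambda\theta$ every longer column of $N$, and call the removed part $N^{(3)}$. In the remainder, reduce to $\xi\theta$ every larger singular value, and call the removed part $N^{(2)}$. Let $N^{(1)}$ be what is left.

The first operation multiplies on the right by a contraction, and the second on the left. Therefore
$$\|N^{(1)}\|\le\xi\theta,\qquad\|N^{(1)}\|_{\infty,2}\le\xi\lambda\theta,$$
$$\|N^{(2)}\|_*\le\sum_i(\sigma_i(N)-\xi\theta)_+,\qquad\|N^{(3)}\|_{1,2}=\sum_j(|N_j|-\xi\lambda\theta)_+ .$$

By (3), Lemma 4 applies to $X=Q^\theta-A^{-1}N^{(1)}$ and $W=QT_\theta-N^{(2)}-N^{(3)}$. We have $\|X\|\le2/\sqrt3+\xi$, so $|Y_j|\le\lambda(1-\delta+\xi)$. It follows that $\|X-Y\|\le3$ and $\|X-Y\|_{\infty,2}\le2\lambda$. Whenever $t_j>\theta$,
$$\langle X_j-Y_j,Q_j\rangle\ge\lambda^2(1-\xi)-\lambda^2(1-\delta+\xi)=\delta\lambda^2/2 .$$
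Thus $\langle X-Y,W\rangle\le0$ yields
$$\frac{\delta\lambda^2}2\sum_j(t_j-\theta)_+\le3\sum_i(\sigma_i(N)-\xi\theta)_++2\lambda\sum_j(|N_j|-\xi\lambda\theta)_+ .$$

**Step 3: part (a).** Integrating over $\theta\in(0,\infty)$ gives
$$\frac\delta4\|C_{\rm in}\|_F^2\le\frac5{2\xi}\|N\|_F^2 .$$
Hence $\|C_{\rm in}\|_F\le7\|N\|_F/\delta$, and Lemma 2 completes the proof. ∎

## V. Proofs of Theorems 2 and 3: Beyond 3/4

We now use the Sylvester equation in reverse. We choose $S$, $Q$ and $T$, and define $M=SQ+QT$. The aim is to make some $t_j$ very large while all leverages stay below $\kappa\lambda^2$.

The building block has three columns. The first has the largest $t_j$ and a small leverage. The second has a somewhat smaller $t_j$, but its leverage is too large. We correct this by mixing it with the first columns of several smaller blocks. Repeating the step produces a tree, and the excess left at the leaves is removed by noise of constant spectral norm.

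### A. A Three-Column Seed

Let $B\ge2$ be even, let $1/B<x<1$, and put $D=\operatorname{diag}(1,x,0)$. For unit vectors $u,w\in\mathbb R^3$, write $m_i=1-u_i^2$ and $l_i=1-w_i^2$.

**Definition.** The pair $(u,w)$ is a *$(\kappa,B,x)$-seed* if $u$ has no zero coordinate and
$$w^\top(I-uu^\top)Dw<0, \tag{4}$$
$$l_1<\kappa m_1,\qquad Bl_1+l_2<\kappa(Bm_1+m_2). \tag{5}$$

**Lemma 5.** *(a) For every $\kappa\in(3/4,1)$, a seed exists for some $B$ and $x$. (b) For $B=2$ and every $x\in(1/2,1)$, a seed exists for all $\kappa<1$ close enough to $1$.*

*Proof.* (a) For small $\xi>0$, let $a=(2\sqrt2,\,1)$ and $b=(3/\sqrt2+\xi,\,3/2)$. Let $u$ and $w$ be the normalizations of $(1,ha)$ and $(1,hb)$.

At $x=1$, the left side of (4) equals $1-(u^\top w)^2-w_3^2+(u^\top w)u_3w_3$. As $h\to0$, this is
$$h^2\big(|a-b|^2-b_2(b_2-a_2)\big)+O(h^4)=h^2\Big(\big(\tfrac1{\sqrt2}-\xi\big)^2-\tfrac12\Big)+O(h^4),$$
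which is negative for small $h>0$. Moreover,
$$\lim_{h\to0}\frac{l_1}{m_1}=\frac{|b|^2}{|a|^2}=\frac34+O(\xi).$$
Choose $\xi$ and then $h$ so small that (4) holds at $x=1$ and $l_1<\kappa m_1$. By continuity, (4) holds for some $x\in(0,1)$. Any large even $B$ then satisfies (5) and $Bx>1$.

(b) Choose $y\in(1/2,x)$. Let $u=(1,1,1)/\sqrt3$, and let $w$ be the normalization of $u+h(y,-1,1-y)$. The perturbation is orthogonal to $u$. Up to $O(h^2)$,
$$w^\top(I-uu^\top)Dw=\frac{h(y-x)}{\sqrt3},\qquad l_1-m_1=-\frac{2hy}{\sqrt3},\qquad l_2-m_2=\frac{2h}{\sqrt3}.$$
For small $h>0$, conditions (4) and (5) hold with $\kappa=1$. They are strict, so they also hold for $\kappa$ near $1$. ∎

A seed determines a $2\times3$ matrix. Let $Q^\circ$ have orthonormal rows spanning $u^\perp$, and put $y=Q^\circ w$ and $z=-Q^\circ Dw$. By (4), $y^\top z>0$. Hence
$$S^\circ=\frac{zz^\top}{y^\top z}+I-\frac{yy^\top}{|y|^2}$$
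is positive definite, and $S^\circ y=z$. Set
$$M^\circ=S^\circ Q^\circ+Q^\circ D .$$
Then $M^\circ w=0$ and $M^\circ Q^{\circ\top}\succ0$, so the row space of $M^\circ$ is $w^\perp$. Consequently, column $i$ of $M^\circ$ has leverage $l_i$. Also $|Q_i^\circ|^2=m_i$ and $\langle Q^\circ_1,Q^\circ_3\rangle=-u_1u_3\ne0$.

### B. A Tree of Seeds

Fix a seed with $3/4<\kappa<1$. Constants below depend only on this seed. Let $k$ be large, and let
$$\lambda\in J=[(2k)^{-1/2},\,k^{-1/2}].$$
The seed conditions are open, and the coordinates of $u$ are non-zero. We can therefore move $u$ by $O(\lambda^2)$, keeping it a seed, so that
$$g_1=m_1/\lambda^2\qquad\text{and}\qquad g_2=m_2/\lambda^2$$
are positive integers. By continuity, uniformly over $k\ge k_0$ and $\lambda\in J$, we have $S^\circ\succeq c_0I$ for a constant $c_0>0$. Likewise $\|M^\circ\|$ is bounded, and $m_1$, $m_2$, $|u_1u_3|$ are bounded away from zero.

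**Step 1: the blocks.** Take a complete $B$-ary tree of height $H\ge1$, with leaves at height $0$. Give each vertex $v$ of height $h$ the blocks $x^{-h}M^\circ$, $x^{-h}S^\circ$, $Q^\circ$ and $x^{-h}D$. Their direct sums satisfy
$$\bar M=S\bar Q+\bar Q\bar T.$$
The matrix $\bar M$ has $d\asymp B^H$ rows. Its columns are labeled $(v,1),(v,2),(v,3)$.

**Step 2: mixing columns.** For each non-leaf $v$, group $(v,2)$ with the first columns of its $B$ children. These columns have the same entry of $\bar T$. Put $g=Bg_1+g_2>B$. Multiply the group on the right by the $(B+1)\times g$ Fourier matrix with rows
$$\Big(\tfrac1{\sqrt g}\Big)_{j=1}^g,\qquad\Big(\sqrt{\tfrac2g}\cos\tfrac{2\pi aj}g\Big)_{j=1}^g,\qquad\Big(\sqrt{\tfrac2g}\sin\tfrac{2\pi aj}g\Big)_{j=1}^g\qquad(1\le a\le B/2),$$
where the constant row is assigned to $(v,2)$.

To *split* a column into $b$ copies means to multiply it by the row $b^{-1/2}(1,\dots,1)$. Split the first column of the root into $g_1$ copies, the second column of each leaf into $g_2$ copies, and every third column into $2k$ copies.

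Together these operations are right multiplication by a matrix $R$. It satisfies $RR^\top=I$ and $\bar TR=RT$ for a diagonal $T\succeq0$. The columns within a group belong to distinct blocks, so no cross terms arise in their norms or leverages. This gives the following values.

| Origin of the column | Squared norm in $\bar QR$ | Leverage in $\bar MR$ |
|---|---|---|
| mixed group | $(Bm_1+m_2)/g=\lambda^2$ | $(Bl_1+l_2)/g<\kappa\lambda^2$ |
| first column of the root | $m_1/g_1=\lambda^2$ | $l_1/g_1<\kappa\lambda^2$ |
| third column ($t_j=0$) | $m_3/(2k)\le\lambda^2$ | $l_3/(2k)$ |
| second column of a leaf | $m_2/g_2=\lambda^2$ | $l_2/g_2$ |

Only the leverages in the last row can exceed $\kappa/k$.

**Step 3: the noise.** Let $\Phi$ be the $d\times d$ identity with each column split into $2k$ copies. Define
$$L_0=[\bar MR,\ \nu\Phi],\qquad N=[0,\ -\nu\Phi],\qquad M=[\bar MR,\ 0],\qquad Q=[\bar QR,\ 0],$$
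and extend $T$ by zeros.

Since $L_0L_0^\top\succeq\nu^2I$, a column from the last row of the table has leverage at most $\lambda^2|M_2^\circ|^2/(m_2\nu^2)$ in $L_0$. Fix the constant $\nu$ so that this is at most $\kappa\lambda^2$. The appended columns have leverage at most $1/(2k)$. Hence **all leverages of $L_0$ are at most $\kappa/k$.**

We call this outlier-free instance the *tree for $\lambda$*. It has rank $d$ and $O(kd)$ columns, and its noise satisfies
$$\|N\|=\nu,\qquad\|N\|_{\infty,2}=\nu/\sqrt{2k},\qquad\|N\|_F=\nu\sqrt d. \tag{6}$$
By construction,
$$M=SQ+QT,\quad QQ^\top=I,\quad S\succeq c_0I,\quad Q\in\mathcal Q_\lambda,\quad |Q_j|=\lambda\text{ if }t_j>0. \tag{7}$$

The copies of the root's first column have $t_j=x^{-H}$. The next two lemmas show that every solution has a comparable entry, even if $\lambda$ changes slightly.

**Lemma 6.** *There is a constant $c_1>0$ with the following property. Suppose $M=AQ'+Q'T'$, with $A$ symmetric and $T'\succeq0$ diagonal. If $Q'=Q$, then $t'_j\ge x^{-H}$ for all $g_1$ copies $j$ of the root's first column. If $\|Q'-Q\|_F\le c_1$, then $t_j'\ge x^{-H}/2$ for at least one copy.*

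*Proof.* Symmetry of $A$ gives
$$(t_j'-t_i')\langle Q_i',Q_j'\rangle=\langle Q_i',M_j\rangle-\langle Q_j',M_i\rangle. \tag{8}$$
Let $j$ and $i$ be copies of the root's first and third columns. Put $a=\sqrt{g_1}\,Q'_j$ and $b=\sqrt{2k}\,Q'_i$. Embed the columns of $M^\circ$ and $Q^\circ$ in the root's two rows. When $\langle a,b\rangle\ne0$, (8) reads
$$t_j'-t_i'=x^{-H}\,\frac{\langle b,M_1^\circ\rangle-\langle a,M_3^\circ\rangle}{\langle a,b\rangle}.$$
At $(a,b)=(Q_1^\circ,Q_3^\circ)$, the denominator is $-u_1u_3$. The fraction equals $1$ there, by (8) applied to $M^\circ$. Since $t'_i\ge0$, the first claim follows.

For the second, averaging over the copies gives $j,i$ with $|a-Q_1^\circ|\le c_1$ and $|b-Q^\circ_3|\le c_1$. The numerator and denominator then change by $O(c_1)$. So the fraction is at least $1/2$ when $c_1$ is small. ∎

**Lemma 7.** *Let $\chi=c_2B^{-H}$ for a small constant $c_2>0$. Run (1) on the tree for $\lambda$, with $\varepsilon=0$ and any parameter $\lambda'\in[(1-\chi)\lambda,\lambda]$. Then every solution has a column with $|C_j|\ge\lambda'x^{-H}/2$.*

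*Proof.* Let $Q'$ maximize $\langle\cdot,M\rangle$ over $\mathcal Q_{\lambda'}$. This set contains $(1-\chi)Q$. Since $Bx>1$,
$$\langle Q-Q',M\rangle\le\chi\langle Q,M\rangle=\chi\langle Q^\circ,M^\circ\rangle\sum_{h=0}^HB^{H-h}x^{-h}=O(c_2).$$
By (7), $\langle Q-Q',QT\rangle\ge0$. Since $Q'Q'^\top\preceq I=QQ^\top$, we also have
$$\langle Q-Q',SQ\rangle=\tfrac12\langle Q-Q',S(Q-Q')\rangle+\tfrac12\operatorname{tr}\big(S(I-Q'Q'^\top)\big)\ge\tfrac{c_0}2\|Q-Q'\|_F^2 .$$
Thus $\|Q-Q'\|_F\le c_1$ when $c_2$ is small. Lemmas 1 and 6 give the claim. ∎

### C. Proof of Theorem 2

Take a seed from Lemma 5(a), and put $s=x^{-H}/(3\sqrt k)$. Form the block-diagonal instance consisting of:

1. one tree for each value $(1-\chi)^ik^{-1/2}$, $i\ge0$, that lies in $J$;
2. a noiseless $1\times2k$ block of inliers, with all entries equal to $s$;
3. a $1\times k$ block of outliers, with all entries equal to $s$.

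All leverages of $L_0$ are at most $\kappa/k$, and the separation is $s$. There are $\Theta(B^H)$ trees, so $r\asymp B^{2H}$ and $n=O(kr)$. By (6), $\eta\le2\nu/\sqrt k$. Hence
$$\frac s\eta\ge\frac{x^{-H}}{6\nu}\ge c\,r^\omega,\qquad\omega=\frac{\log(1/x)}{2\log B}.$$

Fix any $\lambda>0$. Deleting the off-diagonal blocks of a matrix in $\mathcal Q_\lambda$ keeps it in $\mathcal Q_\lambda$ and preserves its inner product with $M$. So there is a block-diagonal maximizer $Q$. By Lemma 1, every solution has $C=QT$ and $L=M-C$. It is therefore block diagonal, and each block solves its own problem.

For a $1\times b$ block with entries $s$, a maximizer is the constant row with entries $\min(\lambda,b^{-1/2})$. By Lemma 1, $L$ and $C$ are non-negative on this block, so $|C_j|\le s$. Moreover, $C=0$ there if $\lambda>b^{-1/2}$, and $L=0$ there if $\lambda<b^{-1/2}$. In particular, every outlier has $|C_i|\le s$. There are three cases.

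- If $\lambda>k^{-1/2}$, every outlier has $C_i=0$.
- If $\lambda<(2k)^{-1/2}$, the inliers of item 2 have $|C_j|=s$.
- If $\lambda\in J$, Lemma 7 applies to one of the trees. Some inlier then has $|C_j|\ge x^{-H}/(2\sqrt{2k})>s$.

The claimed inequality holds in each case. Using the seeds of Lemma 5(b), with $x$ close to $1/2$, gives any $\omega<1/2$. ∎

### D. Proof of Theorem 3

(a) If $C_{\rm in}\neq0$, restrict to the inliers and apply Lemma 4 to (2), with $A=S+\tau I$, $X=Q$ and $W=QT-N$. This gives
$$\lambda^2(1-\rho)\operatorname{tr}T\le\langle X-Y,QT\rangle\le\langle X-Y,N\rangle\le2\lambda\sqrt n\,\|N\|_F .$$
Thus $\|C_{\rm in}\|_F\le\lambda\operatorname{tr}T\le2\sqrt n\,\|N\|_F/(1-\rho)$. Now apply Lemma 2.

(b) Use Lemma 5(b) with $x=2^{\zeta-1}$ and some $\kappa\in(3/4,1)$. The given $\lambda$ lies in $J$. Form the direct sum of three blocks:

1. the tree for $\lambda$;
2. noiseless inliers $c_0\Phi'$, where $\Phi'$ is the identity of size $d'=\lceil(\Lambda\nu/c_0)^2\rceil d$ with each column split into $2k$ copies;
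3. a $1\times k$ block of outliers, with all entries equal to $c_0\lambda$.

All leverages of $L_0$ are at most $\kappa/k$. Also $r\asymp2^H$ and $n=O(kr)$, where constants may now depend on $\Lambda$.

Let $\hat Q=Q\oplus\Phi'\oplus\lambda\mathbf 1^\top$, which lies in $\mathcal Q_\lambda$, and put $\tau=\varepsilon/\|\hat Q\|_F$. By (6) and the choice of $d'$, we have $\tau\le c_0$. By (7), $\hat Q$ certifies the pair
$$L=(S-\tau I)Q\oplus(c_0-\tau)\Phi'\oplus0,\qquad C=QT\oplus0\oplus(c_0-\tau)\lambda\mathbf 1^\top,$$
whose residual is $\tau\hat Q$.

By Lemma 1, every solution $(L',C')$ satisfies $M=(S'+\tau I)\hat Q+\hat QT'$. Identity (8) involves only two columns of $M$ and $\hat Q$, so the first claim of Lemma 6 applies unchanged. Therefore
$$\operatorname{err}(L',C')\ge\|C'_{\rm in}\|_F\ge\sqrt{g_1}\,\lambda x^{-H}=\sqrt{m_1}\;2^{(1-\zeta)H}.$$
Since $\|N\|_F\asymp2^{H/2}$, the claim follows. ∎

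## VI. Conclusion and Future Direction

The identification procedure of [1] works at the optimal separation, up to a constant, for every $\kappa<3/4$. For $3/4<\kappa<1$ it can lose a power of the rank, whatever the choice of $\lambda$. The factor $\sqrt n$ in the Frobenius bound is unnecessary in the range treated in [1], and its exponent is sharp as $\kappa\to1$.

Several questions remain. The value of $\kappa$ at which dimension-free *Frobenius* bounds fail lies in $[3/4,1)$, but we have not determined it. We also do not know the behavior at $\kappa=3/4$, or the best exponent in Theorem 2. Finally, our examples use adversarial noise, and it would be interesting to know whether random noise can trigger the same amplification.

## References

[1] H. Xu, C. Caramanis and S. Sanghavi, "Robust PCA via Outlier Pursuit," arXiv:1010.4237.

[2] M. McCoy and J. A. Tropp, "Two proposals for robust PCA using semidefinite programming," *Electron. J. Statist.*, vol. 5, 2011.

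[3] H. Zhang, Z. Lin, C. Zhang and E. Y. Chang, "Exact recoverability of robust PCA via Outlier Pursuit with tight recovery bounds," *Proc. AAAI*, 2015.

[4] Y. Chen, H. Xu, C. Caramanis and S. Sanghavi, "Matrix completion with column manipulation: Near-optimal sample-robustness-rank tradeoffs," arXiv:1102.2254.

[5] Y. Cherapanamjeri, P. Jain and P. Netrapalli, "Thresholding based efficient outlier robust PCA," arXiv:1702.05571.

[6] A. Agarwal, S. Negahban and M. J. Wainwright, "Noisy matrix decomposition via convex relaxation: Optimal rates in high dimensions," arXiv:1102.4807.

[7] Z. Zhou, X. Li, J. Wright, E. Candès and Y. Ma, "Stable principal component pursuit," arXiv:1001.2363.

[8] Y. Chen, J. Fan, C. Ma and Y. Yan, "Bridging convex and nonconvex optimization in robust PCA: Noise, outliers, and missing data," arXiv:2001.05484.

[9] F. Krahmer and D. Stöger, "On the convex geometry of blind deconvolution and matrix completion," arXiv:1902.11156.

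[10] L. Livshits, "A note on 0-1 Schur multipliers," *Linear Algebra Appl.*, vol. 222, 1995.

[11] R. H. Levene, "Norms of idempotent Schur multipliers," *New York J. Math.*, vol. 20, 2014.

## Appendix: Proof of Theorem 4

### A. The Lower Bound

Write $n-1=b_1+\dots+b_r$ with integers $b_a\ge1/\alpha$. Let $A$ consist of $b_a$ columns equal to $e_a$, for $a=1,\dots,r$. Put
$$y=\sqrt{\frac\alpha{n-1}}\sum_ab_ae_a,\qquad h=\frac\nu{\sqrt{n-1}},\qquad G=I+h\,e_{r+1}(e_1+\dots+e_r)^\top .$$
The leverage of $y$ in $[A,y]$ is at most $\sum_ay_a^2/b_a=\alpha$. Since $G$ is invertible, both $G[A,y]$ and $[A,0]$ have rank $r$ and leverages at most $\alpha$.

The matrix $M=G[A,y]+\sigma e_{r+1}e_n^\top$ has two explanations.

1. Take $L_0=G[A,y]$ and $N=\sigma e_{r+1}e_n^\top$. There are no outliers.
2. Take $L_0=[A,0]$ and $N=h\,e_{r+1}[\mathbf 1^\top,0]$. Column $n$ is an outlier, at distance $\sigma+h\sum_ay_a=\bar\eta$ from $\mathcal U_0$.

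Both obey the noise bounds, so no algorithm is correct on both. ∎

The direct sum of two copies, with the explanations interchanged, shows that knowing the number of outliers does not remove the ambiguity.

### B. The Upper Bound

At a minimizer, $Q=Z/\tau$ is a certificate, so (2) holds on the inliers. Apply Lemma 4 with $A=S+\tau I$, $X=Q-A^{-1}N$ and $W=QT$. Every inlier with $t_j>0$ satisfies
$$\langle X_j-Y_j,Q_j\rangle\ge\lambda\big(\lambda-\sqrt\alpha-\bar\eta/\tau\big)>0 .$$
Since $\langle X-Y,QT\rangle\le0$, there is no such inlier, and $C_{\rm in}=0$.

It follows that $\|\Delta\|\le\nu+\tau$. By Lemma 2, every outlier satisfies
$$|C_i|\ge s-\lambda\tau-\frac{\lambda(\nu+\tau)}{\sqrt{1-\beta}} .$$
Finally, $\lambda\tau=2\bar\eta/(1-\rho)$ and $\lambda\nu\le\bar\eta/\rho$. So the right side is positive once $s>K(\rho,\beta)\,\bar\eta$. ∎
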